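\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}

\title{\bf On the number of local minimizers for the scalar Ginzburg-Landau functional and for its finite difference approximations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article counts the stable critical points of the real Ginzburg-Landau functional with gradient coefficient $\gamma\le 1$ and load $f$. On a bounded connected Lipschitz domain in $\R^d$, $d\ge2$, with Dirichlet or natural boundary conditions and $\|f\|_\infty\le M$, there are at most $\exp(C\gamma^{-d/2})$ of them, where $C$ depends on the domain, the potential and $M$. The order is sharp: for each $M>0$ and all small $\gamma$, some such load, depending on $\gamma$, produces at least $\exp(c\gamma^{-d/2})$ local minimizers. For the standard finite difference model with $n$ nodes we prove the optimal bound $2^n$, for every mesh size and every load. Both upper bounds come from counting complex solutions whose imaginary part has one sign.
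\end{abstract}

\section{Introduction}

Let $\Omega\subset\R^d$, $d\ge2$, be a bounded connected Lipschitz domain. For a real order parameter and no magnetic field, the Ginzburg-Landau (or Allen-Cahn) energy with a load $f$ is
\begin{equation}\label{J}
J(u)=\frac\gamma2\int_\Omega|\nabla u|^2\,dx+\frac\alpha2\int_\Omega(u^2-\beta)^2\,dx-\int_\Omega fu\,dx ,
\end{equation}
where $\alpha,\beta,\gamma>0$. We consider $J$ either on $W^{1,2}_0\cap L^4$ or on $W^{1,2}\cap L^4$. A critical point $u$ is \emph{stable} if $\delta^2J(u)\ge0$. Every local minimizer is stable.

Our starting point is a duality principle of Botelho \cite[Theorem 6.1]{Bo}. It concerns a discretization of (\ref{J}) with $n$ nodes, so coarse that the matrix $K=\gamma\nabla^2+2\alpha\beta$ is positive definite. It states that a critical point $u_0$ with $\delta^2J(u_0)>0$ minimizes $J$ on the convex set
$$E=\{u:\ uu_0\ge0,\ \delta^2J(u)\ge0\}.$$
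(One can check the convexity by writing the second condition as $\operatorname{diag}(u_j^{-2})\le6\alpha K^{-1}$.) Each sign pattern therefore carries at most one non-degenerate local minimizer, and there are at most $2^n$ of them.

We ask what remains of this count on fine meshes and in the continuum. On a fine mesh one sign pattern may carry several minimizers. We show in Theorem \ref{discrete} that the bound $2^n$ holds nevertheless. In the continuum, let $N(\gamma,M)$ be the supremum of the number of stable critical points of $J$ over all loads with $\|f\|_\infty\le M$. Theorems \ref{upper} and \ref{lower} give, for each $M>0$ and all small $\gamma$,
\begin{equation}\label{main}
c\,\gamma^{-d/2}\le\log N(\gamma,M)\le C\,\gamma^{-d/2},
\end{equation}
with positive constants depending on $\Omega,\alpha,\beta,M$. Thus the continuum has, up to a constant in the exponent, as many stable states as a coarse mesh with one node per coherence length $\sqrt\gamma$. The main point is the upper bound. It includes degenerate critical points and needs no genericity of $f$. We prove it for a class of analytic potentials containing the quartic one.

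The closest earlier result is due to Le \cite{Le}, who proved that the unforced functional has finitely many stable critical points on a bounded Lipschitz domain. His argument excludes analytic arcs of stable solutions and is qualitative. Related ideas appear for analytic monotone dynamical systems in \cite{JY}. Exact counts for all loads are known when $2\alpha\beta/\gamma$ is slightly above the first eigenvalue of the Laplacian \cite{CDT,Ru}. We know of no published upper estimate for $N(\gamma,M)$ as $\gamma\to0$. For networks of bistable units, the $2^n$ uncoupled states persist under weak coupling \cite{MS}, while for suitable double-well potentials a stronger coupling creates new minima \cite{BDFL}. For the quartic potential, B\'ezout's theorem gives the bound $3^n$.

In the continuum there is no B\'ezout theorem to rely on. The problem reduces to a holomorphic system in $O(\gamma^{-d/2})$ variables, but Cornalba and Shiffman \cite{CS} showed that the size of a holomorphic map does not control the number of its zeros. It controls only averaged or coarse counts \cite{Ca,BPPSS}. Our main step is to bound the exact number of \emph{stable} zeros by an averaged count. The use of the upper half-plane is inspired by Lee-Yang theory \cite{LY}, and the mean value inequality is modelled on the one for Nevanlinna counting functions \cite{Sh}. The facts about analytic sets and branched coverings that we use may be found in \cite{Ch}.

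\section{A bound for the finite dimensional model}

We begin with the discrete model, where the idea is easiest to see. The hypothesis on $T$ below holds for the standard finite difference matrix of $-\gamma\nabla^2$ on any mesh, and for any graph Laplacian with non-negative weights.

\begin{thm}\label{discrete}
Let $T$ be a real symmetric $n\times n$ matrix with $T_{jk}\le0$ for $j\ne k$. Let $\alpha,\beta>0$ and $f\in\R^n$. Then
$$J(u)=\frac12\,Tu\cdot u+\frac\alpha2\sum_{j=1}^n(u_j^2-\beta)^2-f\cdot u$$
has at most $2^n$ stable critical points in $\R^n$. Equality holds if $T$ and $f$ are sufficiently small.
\end{thm}

\begin{proof}
Put $\mathbb H=\{v\in\C^n:\Im v_j>0\text{ for all }j\}$ and $\mathbf 1=(1,\dots,1)$. Consider the maps
$$\Psi(v)=2\alpha(v_j^3)_j+Sv+b,$$
where $b$ is real and $S$ is real with non-positive off-diagonal entries. The gradient $\Phi$ of $J$ is one of them. Each such map is proper on $\C^n$, so its fibers are finite and its local degrees are positive. If $v\in\partial\mathbb H$, some $v_j$ is real, and then $\Im\Psi_j(v)=\sum_{k\ne j}S_{jk}\Im v_k\le0$. Hence
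\begin{equation}\label{bdry}
\Psi\ne i\varepsilon\mathbf 1\quad\text{on }\partial\mathbb H,\qquad\text{for all }\varepsilon>0 .
\end{equation}

Deform $(S,b)$ linearly to $(0,0)$. The solutions of $\Psi=i\varepsilon\mathbf 1$ stay bounded and do not cross $\partial\mathbb H$. Exactly two cube roots of $i$ lie in the upper half-plane. By homotopy invariance of the degree, $\Phi=i\varepsilon\mathbf 1$ has $2^n$ solutions in $\mathbb H$, counted with multiplicity.

Surround the stable critical points by disjoint balls in $\C^n$ on whose boundaries $\Phi\ne0$. It suffices to show that, for small $\varepsilon$, each ball contains one of these $2^n$ solutions. Let $B$ be the ball centered at the stable point $u$, and put $\Phi_\sigma(v)=\Phi(v)+\sigma(v-u)$. By (\ref{bdry}) there is $\sigma_0>0$ such that $\Phi_\sigma\ne i\varepsilon\mathbf 1$ on $\partial(B\cap\mathbb H)$ for $0\le\sigma\le\sigma_0$ and all small $\varepsilon>0$.

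The matrix $S_0=\Phi'(u)+\sigma_0I$ is positive definite with non-positive off-diagonal entries. So $S_0^{-1}=\int_0^\infty e^{-tS_0}dt$ has non-negative entries and a positive diagonal. The inverse function theorem now gives a solution
$$v=u+i\varepsilon S_0^{-1}\mathbf 1+O(\varepsilon^2)\in B\cap\mathbb H$$
of $\Phi_{\sigma_0}(v)=i\varepsilon\mathbf 1$. Therefore
$$\deg(\Phi,B\cap\mathbb H,i\varepsilon\mathbf 1)=\deg(\Phi_{\sigma_0},B\cap\mathbb H,i\varepsilon\mathbf 1)\ge1 .$$
This proves the bound. For small $T$ and $f$, the $2^n$ non-degenerate minimizers $(\pm\sqrt\beta,\dots,\pm\sqrt\beta)$ of the uncoupled problem persist.
\end{proof}

\begin{remark}
The theorem cannot be proved one sign pattern at a time. Take
$$T=36\begin{pmatrix}2&-1\\-1&2\end{pmatrix},\qquad\alpha=\tfrac12,\qquad\beta=49,\qquad f=(132,-132).$$
Then $(3,-1)$ and $(1,-3)$ are critical points, and at both the Hessian has trace $76$ and determinant $4$.
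\end{remark}

\section{The continuum setting and an outline of the method}\label{setting}

Let $g:\R\to\R$ be real analytic, and let $R>0$ and $M\ge0$ satisfy
\begin{equation}\label{diss}
g(R)>M,\qquad g(-R)<-M .
\end{equation}
For $0<\gamma\le1$ and real $f$ with $\|f\|_\infty\le M$, we count the weak solutions of
\begin{equation}\label{pde}
-\gamma\Delta u+g(u)=f\ \text{ in }\Omega,\qquad|u|\le R,
\end{equation}
under homogeneous Dirichlet or Neumann conditions. A solution is stable if the operator $-\gamma\Delta+g'(u)$, with the same boundary condition, is non-negative.

Put $L=\gamma^{-1/2}$ and $D=L\Omega$. After a dilation the equation becomes
$$\Phi(u):=Hu+g(u)-f=0,$$
where $H=-\Delta$ is the Dirichlet or Neumann Laplacian of $D$. Fix a number $V\ge L^d$. The letters $c,C$ denote positive constants depending only on $\Omega,g,R,M$, and we assume throughout that $V$ exceeds a suitable such constant. The goal is the bound $e^{CV}$.

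Functions are complex valued and are extended by zero outside $D$. We write $\|\cdot\|$ for the $L^2(D)$ norm and $u=p+iq$ with $p,q$ real. The letter $Q$ denotes a cube of the unit lattice that meets $D$. There are at most $CV$ such cubes.

The plan is as follows. Section \ref{red} reduces the equation to $F(\xi)=0$, with $F$ holomorphic in at most $CV$ variables. Sections \ref{spec} and \ref{mean} show that, on the relevant components of a set $\{|F|<\eta\}$, the imaginary part $q$ almost has one sign. The single number $\Im\int_Du$ then controls $q$. This gives a plurisubharmonic weighted count of the solutions of $F=h$, whose value at $h=0$ is at most its average. Sections \ref{cover} and \ref{up} estimate that average.

\section{A reduction to finite dimensions}\label{red}

Choose $\tau\in(0,1)$ so that $g$ is holomorphic near the rectangle $|\Re\zeta|\le R+2\tau$, $|\Im\zeta|\le2\tau$, and so that in this rectangle
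\begin{equation}\label{diss2}
\pm\Re g(\zeta)>M+\tau\quad\text{if }\pm\Re\zeta\ge R .
\end{equation}
Let $A\ge1$ bound $|g'|$ and $|g''|$ there. Let $X=(H+1)^{-1}L^\infty(D)$, normed by $\|(H+1)u\|_\infty$, and let
$$X_0=\{u\in X:\ \|p\|_\infty<R+2\tau,\ \|q\|_\infty<2\tau\}.$$
For $u,v\in X_0$ put $W_{u,v}=\int_0^1g'(v+t(u-v))\,dt$. Then $|W_{u,v}|\le A$, and
\begin{equation}\label{diff}
\Phi(u)-\Phi(v)=(H+W_{u,v})(u-v),\qquad|W_{u,v}-W_{\tilde u,\tilde v}|\le A\big(|u-\tilde u|+|v-\tilde v|\big).
\end{equation}

The kernel of $e^{-tH}$ satisfies
\begin{equation}\label{heat}
0\le e^{-tH}(x,y)\le C\max(1,t^{-d/2})\,e^{-c|x-y|^2/t}.
\end{equation}
In the Dirichlet case this follows by comparison with the free kernel. In the Neumann case it is \cite[Theorem 3.2.9]{Da} for $\Omega$, and it is preserved under dilations with $L\ge1$.

Let $\Lambda$ be the sum of $2A$ and the first Dirichlet eigenvalue of $\Omega$. Let $P$ be the spectral projection of $H$ for $[0,\Lambda]$, and let $Z$ be its range. We identify $Z$, with the $L^2$ norm, with Euclidean $\C^n$. By (\ref{heat}),
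$$1\le n\le e^\Lambda\operatorname{tr}e^{-H}\le CV,\qquad\|h\|_\infty\le C\|h\|\quad(h\in Z).$$

\begin{lem}\label{lin}
Let $W$ be a complex potential with $|W|\le A$, and suppose that $h=(H+W)w\in Z$. Then $\|w\|\le2\|Pw\|$ and
$$\|h\|^2+\|\nabla w\|^2+\sum_Q\|w\|_{L^\infty(Q)}^2\le C\|w\|^2 .$$
\end{lem}

\begin{proof}
Applying $I-P$ to the equation gives $\Lambda\|w-Pw\|\le A\|w\|$, whence the first claim. Applying $P$ gives $\|h\|\le(\Lambda+A)\|w\|$. Testing with $\bar w$ gives the gradient bound.

Next, write $h=e^{-H}\tilde h$ with $\|\tilde h\|\le e^\Lambda\|h\|$. We have
$$w=e^{-(H+W)}w+\int_0^1e^{-t(H+W)}h\,dt,$$
and $|e^{-t(H+W)}\varphi|\le e^{At}e^{-tH}|\varphi|$ by the Trotter formula. So (\ref{heat}) gives $|w|\le Ce^{-c|\cdot|^2}*(|w|+|\tilde h|)$. Young's inequality on the lattice yields the last bound.
\end{proof}

Define $\mathcal M=\{u\in X_0:\Phi(u)\in Z\}$. This set is invariant under complex conjugation and contains every solution that we wish to count. By (\ref{diff}), Lemma \ref{lin} applies to the difference of any two of its elements.

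\begin{lem}\label{chart}
The projection $P$ maps $\mathcal M$ bijectively onto an open set $\mathcal O\subset Z$. Its inverse $\xi\mapsto u(\xi)$ and the map $F(\xi)=\Phi(u(\xi))\in Z$ are holomorphic, and
\begin{equation}\label{lip}
\|u(\xi)-u(\tilde\xi)\|_X+|F(\xi)-F(\tilde\xi)|\le C|\xi-\tilde\xi|.
\end{equation}
If $\|\Im u(\xi)\|_\infty\le\tau$ and $\|F(\xi)\|_\infty\le\tau$, then $\|\Re u(\xi)\|_\infty\le R$, the ball $B(\xi,c)$ lies in $\mathcal O$, and $\|F''\|\le C$ on this ball.
\end{lem}

\begin{proof}
Injectivity and (\ref{lip}) follow from Lemma \ref{lin}. The set $\mathcal M$ is the preimage of $Z$ under the holomorphic map $u\mapsto Pu+(I-P)\Phi(u)$ from $X_0$ to $L^\infty$. By (\ref{heat}), the contractions $e^{-tH}$, $t>0$, are compact on $L^\infty$, and hence so is $(H+1)^{-1}$. The derivative of our map is therefore a compact perturbation of the isomorphism $H+1$. It is injective by Lemma \ref{lin}, so it is invertible. The inverse function theorem shows that $\mathcal O$ is open and that $u(\xi)$ is holomorphic.

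For the last assertion, test the real part of $Hu+g(u)=f+F(\xi)$ with $(p-R)_+$ and with $(-p-R)_+$. By (\ref{diss2}) we get $|p|\le R$. Thus $u(\xi)$ satisfies the inequalities defining $X_0$ with margin $\tau$. By (\ref{lip}) and the completeness of $X$, the set $\mathcal O\cap B(\xi,2c)$ is closed in $B(\xi,2c)$ for small $c$, so it is the whole ball. Cauchy's estimate on complex lines then bounds $F''$ on $B(\xi,c)$.
\end{proof}

\section{An auxiliary spectral estimate}\label{spec}

The next lemma shows that few eigenvalues can lie very close to the lowest one. Its proof uses the ground state transform, a classical tool for spectral gaps (see \cite{KS}).

\begin{lem}\label{gap}
Let $W$ be real with $|W|\le A$, and let $\mu_1\le\mu_2\le\cdots$ be the eigenvalues of $H+W$. If $\ell\ge1$ and $D$ is covered by $k$ sets of diameter at most $\ell$, then $\mu_{k+1}-\mu_1\ge e^{-C\ell}$.
\end{lem}

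\begin{proof}
We may assume that $s=\mu_{k+1}-\mu_1\le1$. Let $\phi>0$ be the first eigenfunction. Let $v$ be a real combination of the first $k+1$ eigenfunctions with $\|v\|=1$, and put $\psi=v/\phi$. The function $v$ is bounded. Testing the equation of $\phi$ with $v^2/(\phi+\varepsilon)$ and letting $\varepsilon\to0$, we get
\begin{equation}\label{gs}
\int_D\phi^2|\nabla\psi|^2\le\int_D|\nabla v|^2+(W-\mu_1)v^2\le s .
\end{equation}
Also $\mu_1\le C$, so $\|\nabla v\|\le C$.

Let $D_r=\{x\in D:\operatorname{dist}(x,\partial D)>r\}$. We use two standard properties of bounded connected Lipschitz domains, both uniform in $L\ge1$. First,
$$\int_{D\setminus D_r}v^2\le Cr\big(\|v\|^2+\|\nabla v\|^2\big)\qquad(0<r\le1).$$
So we can fix a constant $r$ for which $\int_{D_r}v^2\ge1/2$. Second, such domains are uniform domains. Hence there is a constant $r'>0$ such that any $x,y\in D_r$ are joined in $D_{4r'}$ by a curve of length at most $C|x-y|$.

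Denote by $\psi_y$ the mean of $\psi$ on $B(y,r')$. In each covering set that meets $D_r$, pick one point $y\in D_r$. Choose $v$ so that $\psi_y=0$ at all these points. This is possible because there are at most $k$ linear conditions.

Every $x\in D_r$ is joined to one of these points by a chain of at most $C\ell$ points $x_j\in D_{4r'}$ with $|x_j-x_{j+1}|\le r'$. By Harnack's inequality, the values of $\phi$ on $\bigcup_jB(x_j,2r')$ are comparable up to a factor $e^{C\ell}$. By Poincar\'e's inequality, $|\psi_{x_j}-\psi_{x_{j+1}}|\le C\|\nabla\psi\|_{L^2(B(x_j,2r'))}$. It follows that
$$\int_{B(x,r')}v^2\le e^{C\ell}\int_{D\cap B(x,C\ell)}\phi^2|\nabla\psi|^2 .$$
Sum over a maximal $r'$-separated set of points $x\in D_r$. The balls on the right overlap at most $C\ell^d$ times, so (\ref{gs}) gives $1/2\le C\ell^de^{C\ell}s$.
\end{proof}

We record two consequences, valid for all such $W$. Taking $k=1$, we can fix $\theta$ with
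\begin{equation}\label{theta}
e^{-CV}\le\theta\le e^{-V},\qquad\mu_2-\mu_1\ge2\theta .
\end{equation}
Next, $D$ is covered by $C(1+L/\ell)^d$ sets of diameter $\ell$. Taking $\ell=c\log(1/s)$, we find a constant $s_0\in(0,1/2)$ such that
\begin{equation}\label{count}
\#\{j:\mu_j\le\mu_1+2s\}\le\frac{CV}{\log^d(1/s)}\qquad(V^{-1}\le s\le s_0).
\end{equation}

\section{A mean value inequality for the stable solutions}\label{mean}

This section contains the central step. Put $\eta=\theta^3$, $B_\eta=\{h\in Z:|h|<\eta\}$ and
$$\mathcal U=\{\xi\in\mathcal O:\ \|\Im u(\xi)\|_\infty<\tau,\ F(\xi)\in B_\eta\}.$$
By Lemma \ref{chart}, the closure of $\mathcal U$ is a compact subset of $\mathcal O$. Let $\mathcal C$ be the union of those connected components of $\mathcal U$ that contain $Pu$ for some stable real solution $u$. Define the holomorphic function
$$z(\xi)=\int_Du(\xi)\,dx .$$

For $u=u(\xi)$ the potential $W_{u,\bar u}$ is real. We write $H_\xi=H+W_{u,\bar u}$ and denote its eigenvalues by $\mu_j(\xi)$. By (\ref{diff}),
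\begin{equation}\label{im}
H_\xi\,q=\Im F(\xi).
\end{equation}
If $u$ is real, then $H_\xi=H+g'(u)$.

\begin{lem}\label{proper}
We have $\mu_1>-\theta$ on $\mathcal C$. Moreover, there is a constant $\delta>0$ such that the set
$$\mathcal K=\{\xi\in\mathcal C:\ |\Im z(\xi)|\le\delta\}$$
has the following properties: $\|q\|\le1$ on $\mathcal K$, and $F:\mathcal K\to B_\eta$ is proper.
\end{lem}

\begin{proof}
Suppose that $\xi_1\in\mathcal U$ and $\mu_1(\xi_1)=-\theta$, and put $u_1=u(\xi_1)$. By (\ref{theta}), $\|H_{\xi_1}^{-1}\|\le1/\theta$. Hence $\|\Im u_1\|\le\theta^2$ by (\ref{im}). For $\xi\in\mathcal U$ put $u=u(\xi)$ and $w=u-u_1$. By (\ref{diff}) and Lemma \ref{lin},
$$\|W_{u,u_1}-W_{\bar u_1,u_1}\|_\infty\le C\|u-\bar u_1\|\le C(\|w\|+\theta^2),$$
and therefore
$$\theta\|w\|\le\|H_{\xi_1}w\|\le2\theta^3+C(\|w\|+\theta^2)\|w\| .$$
Since $\theta$ is small, this excludes $\|w\|=4\theta^2$. So $\|w\|<4\theta^2$ on the whole component of $\xi_1$, and there $\mu_1\le-\theta+C\theta^2<0$. That component contains no stable solution. Thus the continuous function $\mu_1$ omits the value $-\theta$ on $\mathcal C$, which proves the first claim.

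Now let $\xi\in\mathcal C$. Then $\mu_2(\xi)>\theta$. Write $q=a\phi+q^\perp$, where $\phi>0$ is the first eigenfunction of $H_\xi$ and $q^\perp$ is orthogonal to $\phi$. By (\ref{im}), $\|q^\perp\|\le\theta^2$. As $a\phi$ has one sign,
$$\|q\|_{L^1}\le\Big|\int_Dq\Big|+2\|q^\perp\|_{L^1}\le|\Im z(\xi)|+C\sqrt V\,\theta^2 .$$
Lemma \ref{lin}, applied to $u-\bar u$, gives $\|q\|_\infty^2\le C_1\|q\|^2\le C_1\|q\|_{L^1}\|q\|_\infty$ for a constant $C_1\ge1$. Take $\delta=\tau/(4C_1)$. On $\mathcal K$ we obtain
$$\|q\|_{L^1}\le2\delta,\qquad\|q\|_\infty\le\tau/2,\qquad\|q\|\le1 .$$
Consequently, for $\eta'<\eta$, every limit point of $\mathcal K\cap\{|F|\le\eta'\}$ lies in $\mathcal U$. Since $\mathcal K$ is closed in $\mathcal U$, that set is compact.
\end{proof}

\begin{thm}\label{mv}
In the setting of Section \ref{setting}, the number $N$ of stable solutions is finite, and
$$N\le\frac{e^{CV}}{|B_\eta|}\int_{B_\eta}\#\{\xi\in\mathcal K:F(\xi)=h\}\,dh .$$
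\end{thm}

\begin{proof}
On $\mathcal C$ define
$$G=2\exp\Big(\frac{\pi}{2\delta}\big(\Re z+R|D|\big)\Big)\cos\Big(\frac{\pi}{2\delta}\Im z\Big)\quad\text{on }\mathcal K,\qquad G=0\quad\text{on }\mathcal C\setminus\mathcal K .$$
Locally $G$ is either zero or the positive part of a pluriharmonic function. So it is continuous and plurisubharmonic. Since $|\Re z|\le R|D|$ on $\mathcal U$, we have $G\le e^{CV}$ everywhere and $G\ge2$ at the stable solutions.

We claim that each point of $\{G\ge1\}$ is isolated in its fiber of $F$. Otherwise it lies on an irreducible component $\Sigma$, of positive dimension, of an analytic set $\mathcal C\cap F^{-1}(h)$. By Lemma \ref{proper}, $\Sigma\cap\{G\ge1\}$ is compact, so $G$ attains its maximum on $\Sigma$. By the maximum principle, $G$ is constant on $\Sigma$. Then $\Sigma$ is a compact analytic set of positive dimension in $\C^n$, which is impossible.

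For $h\in B_\eta$ we may therefore form the finite sum
$$\mathcal N(h)=\sum_{\xi\in\mathcal C,\ F(\xi)=h}(G(\xi)-1)_+ ,$$
where each non-zero term is repeated according to the multiplicity of $\xi$.

Fix $h_0\in B_\eta$. The finitely many points of $F^{-1}(h_0)\cap\{G\ge1\}$ have disjoint neighborhoods in $\mathcal C$, each of which $F$ maps as a finite branched covering onto the same small ball $O$ around $h_0$. By properness, if $O$ is small enough, these neighborhoods contain $F^{-1}(O)\cap\{G\ge1\}$. Hence $\mathcal N$ is continuous on $O$. Off the branch locus it is locally a finite sum of plurisubharmonic functions. The branch locus is a proper analytic subset, and so it is removable.

Thus $\mathcal N$ is plurisubharmonic on $B_\eta$, and
$$N\le\mathcal N(0)\le\frac1{|B_\eta|}\int_{B_\eta}\mathcal N(h)\,dh .$$
By Sard's theorem, for almost every $h$ all multiplicities equal one. The bound $G\le e^{CV}$ finishes the proof.
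\end{proof}

\section{A covering result and an average B\'ezout estimate}\label{cover}

An average B\'ezout estimate in all $n$ variables would lose a factor $\log V$ in the exponent. To avoid this, we cover $\mathcal K$ by $e^{CV}$ balls, in each of which $F$ is nearly degenerate in only $O(V/\log^2V)$ directions. The assumption $d\ge2$ is used here.

\begin{lem}\label{cov}
The set $\mathcal K$ is covered by at most $e^{CV}$ closed balls of radius $V^{-1/2}$ with centers in $\mathcal K$. At each $\xi_0\in\mathcal K$, the derivative $F'(\xi_0)$ has at most $CV/\log^2V$ singular values smaller than $cV^{-1/8}$.
\end{lem}

\begin{proof}
Put $r_*=s_0^{d+2}$. Let $V^{-1/2}\le r\le r_*$ and $s=r^{1/(d+2)}$. Fix $\xi_0\in\mathcal K$, and write $u_0=u(\xi_0)$ and $\mathcal K_0=\mathcal K\cap\overline B(\xi_0,r\sqrt V)$.

\emph{Step 1: exceptional cubes.} For $\xi\in\mathcal K_0$ and $u=u(\xi)$, let $Y(\xi)$ be the union of the cubes $Q$ with
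$$\|u-u_0\|_{L^\infty(Q)}+\|u-\bar u_0\|_{L^\infty(Q)}>\frac{s}{8A}.$$
We have $\|u-u_0\|\le2r\sqrt V$ and $\|u_0-\bar u_0\|\le2\le2r\sqrt V$. By Lemma \ref{lin}, $Y(\xi)$ consists of at most $m=Cr^2V/s^2$ cubes. Note that $m\le ms^{-d}=CrV$. So the number of possible sets $Y(\xi)$ is at most
\begin{equation}\label{sets}
r^{-m}(1+r)^{CV}\le\exp\big(CrV\log(1/r)\big).
\end{equation}

\emph{Step 2: few determining directions.} Fix one of these sets $Y$. Divide its cubes into equal subcubes of side comparable to $c_1s$, where $c_1$ is a small constant. Let $\Pi$ be the orthogonal projection in $L^2(D)$ onto the span of the indicator functions of these subcubes and of the eigenfunctions of $H_{\xi_0}$ with eigenvalue at most $s$. Since $\mu_1(\xi_0)>-\theta\ge-s$, estimate (\ref{count}) gives
\begin{equation}\label{rank}
\operatorname{rank}\Pi\le CrV+\frac{CV}{\log^d(1/s)}\le\frac{CV}{\log^2(1/r)} .
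\end{equation}

Suppose that $Y(\xi)=Y(\tilde\xi)=Y$, that $W=W_{u(\xi),u(\tilde\xi)}$, and that $h=(H+W)w\in Z$. By (\ref{diff}), $|W-W_{u_0,\bar u_0}|\le s/4$ outside $Y$. Hence
$$s\|w\|\le s\|\Pi w\|+\|H_{\xi_0}w\|\le s\|\Pi w\|+\|h\|+\frac s4\|w\|+2A\|w\|_{L^2(Y)} .$$

To estimate the last term, first extend $w$ to $\tilde w\in W^{1,2}(\R^d)$ with $\|\nabla\tilde w\|_{L^2(\R^d)}\le C(\|w\|+\|\nabla w\|)$. The dilate of an extension operator for $\Omega$ does this uniformly in $L\ge1$. Poincar\'e's inequality for $\tilde w$ on the subcubes and Lemma \ref{lin} show that $\mathbf 1_Yw$ is within $Cc_1s\|w\|$ of the span of the indicator functions. Thus $\|w\|_{L^2(Y)}\le\|\Pi w\|+Cc_1s\|w\|$, with $C$ independent of $c_1$. For small $c_1$ we conclude that
\begin{equation}\label{cone}
s\|w\|\le C\big(\|\Pi w\|+\|h\|\big).
\end{equation}

\emph{Step 3: singular values.} Take $r=V^{-1/2}$, so that $s\ge V^{-1/8}$, and take $\xi=\tilde\xi=\xi_0$. For $\zeta\in Z$, the function $w=u'(\xi_0)\zeta$ satisfies $Pw=\zeta$ and $(H+g'(u_0))w=F'(\xi_0)\zeta$. By (\ref{cone}), $|F'(\xi_0)\zeta|\ge cs|\zeta|$ on the subspace where $\Pi w=0$. Its codimension is bounded by (\ref{rank}). This proves the second claim.

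\emph{Step 4: covering.} Return to a general $r$. Suppose that $\xi,\tilde\xi\in\mathcal K_0$ have the same set $Y$ and that $|\xi-\tilde\xi|\ge r^2\sqrt V$. Apply (\ref{cone}) to $w=u(\xi)-u(\tilde\xi)$. Here $\|h\|\le2\eta$, which is negligible compared with $sr^2\sqrt V\ge1/V$. So $\|\Pi w\|\ge csr^2\sqrt V$.

The points $\Pi u(\xi)$, $\xi\in\mathcal K_0$, lie in a ball of radius $2r\sqrt V$. By comparing volumes, an $r^2\sqrt V$-separated subset of $\mathcal K_0$ has at most $(C/(sr))^{2\operatorname{rank}\Pi}$ points with a given $Y$. By (\ref{sets}) and (\ref{rank}), it has at most $\exp(CV/\log(1/r))$ points in all.

Let $\nu(r)$ be the least number of closed balls of radius $r\sqrt V$, centered in $\mathcal K$, that cover $\mathcal K$. We have shown that
$$\nu(r^2)\le\nu(r)\exp\Big(\frac{CV}{\log(1/r)}\Big)\qquad(V^{-1/2}\le r\le r_*).$$
Put $r_j=V^{-2^{-j}}$, and let $j_*\ge1$ be the last index with $r_{j_*}\le r_*$. Then $r_{j_*}>r_*^2$. Since $\mathcal K$ lies in a ball of radius $C\sqrt V$ in $\C^n$, we have $\nu(r_{j_*})\le C^{2n}\le e^{CV}$. Finally, $r_{j-1}=r_j^2$ and
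$$\sum_{j=1}^{j_*}\frac1{\log(1/r_j)}\le\frac2{\log(1/r_*)} .$$
Hence $\nu(r_0)\le e^{CV}$, and $r_0\sqrt V=V^{-1/2}$.
\end{proof}

Estimates of the next kind are classical \cite{Ca}, and the passage through Taylor polynomials is also used in \cite{BPPSS}. We give a proof because the dependence on the dimension matters. We write $B^k_t$ for the ball of radius $t$ centered at the origin of $\C^k$.

\begin{lem}\label{bez}
Let $\Psi:B_4^k\to\C^k$ be holomorphic with $|\Psi|\le1$, and let $0<\eta<1/2$. Then, with an absolute constant $C$,
$$\int_{B^k_\eta}\#\{a:\ |a|\le1,\ \Psi(a)=h\}\,dh\le\big(Ck\log(1/\eta)\big)^k\,|B^k_\eta| .$$
\end{lem}

\begin{proof}
Choose an integer $m\le Ck\log(1/\eta)$ with $2k2^{-m}\le\eta^{2k}$. Let $\Psi_m$ be the Taylor polynomial of $\Psi$ of degree $m$. Cauchy's estimates on complex lines give $|\Psi-\Psi_m|\le2^{-m}$ on $B_2^k$. For $|a|\le1$ they then give $\|\Psi'-\Psi_m'\|\le2^{-m}$, $\|\Psi'\|\le1/3$ and $\|\Psi_m'\|\le1$. Hence
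$$|\det\Psi'|^2\le|\det\Psi_m'|^2+2k2^{-m}\qquad(|a|\le1).$$
By the area formula, the integral to be estimated equals
$$\int_{B_1^k\cap\{|\Psi|<\eta\}}|\det\Psi'|^2\le\int_{\{|\Psi_m|<2\eta\}}|\det\Psi_m'|^2+\eta^{2k}|B_1^k|\le m^k|B^k_{2\eta}|+|B^k_\eta| .$$
The last step uses the area formula again, together with B\'ezout's theorem for $\Psi_m$.
\end{proof}

\section{The upper bound}\label{up}

We can now prove the main result.

\begin{thm}\label{upper}
Let $\Omega\subset\R^d$, $d\ge2$, be a bounded connected Lipschitz domain. Let $g$ be real analytic and satisfy (\ref{diss}). There is $C=C(\Omega,g,R,M)$ such that, for $0<\gamma\le1$ and $\|f\|_\infty\le M$, problem (\ref{pde}) with Dirichlet or Neumann conditions has at most
$$\exp(C\gamma^{-d/2})$$
stable solutions. In particular, the same bound, with $C=C(\Omega,\alpha,\beta,M)$, holds for the number of all stable critical points of the functional (\ref{J}).
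\end{thm}

\begin{proof}
Put $\rho=V^{-1/2}$, and let $\overline B(\xi_0,\rho)$ be one of the balls of Lemma \ref{cov}. Choose $k$ with $1\le k\le\min(n,CV/\log^2V)$ so that the $n-k$ largest singular values of $F'(\xi_0)$ are at least $cV^{-1/8}$. After unitary changes of coordinates in the source and in the target, we may write $\xi-\xi_0=(a,b)$, $F=(F_1,F_2)$ and $h=(h_1,h_2)$ in $\C^k\times\C^{n-k}$, with
$$F_2(a,b)=F_2(0,0)+Sb+e(a,b),\qquad\|S^{-1}\|\le CV^{1/8}.$$
By Lemma \ref{chart}, $|e|\le C\rho^2$ and $\|e'\|\le C\rho$ for $|a|\le4\rho$ and $|b|\le\rho$.

Let $|h_2|<\eta$ and $|a|<4\rho$. Since $V^{1/8}\rho$ is small, the map
$$b\mapsto S^{-1}\big(h_2-F_2(0,0)-e(a,b)\big)$$
is a contraction of $\{|b|\le\rho\}$ into its interior. Its fixed point $b(a,h_2)$ is holomorphic in $a$. So the solutions of $F=h$ in $\overline B(\xi_0,\rho)$ correspond injectively to solutions of
$$\Psi(a):=F_1(a,b(a,h_2))=h_1,\qquad|a|\le\rho .$$
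Moreover $|\Psi|\le\eta+C\rho\le1$ for $|a|<4\rho$. (If $k=n$, the variables $b$ and $h_2$ are absent.)

Apply Lemma \ref{bez} to $\Psi(\rho\,\cdot)$ and integrate over $|h_2|<\eta$. Since $|B^k_\eta|\,|B^{n-k}_\eta|=\binom nk|B_\eta|$, we obtain
$$\frac1{|B_\eta|}\int_{B_\eta}\#\{\xi\in\overline B(\xi_0,\rho):F(\xi)=h\}\,dh\le2^n\big(Ck\log(1/\eta)\big)^k\le2^n(CV^2)^k\le e^{CV}.$$
Summing over the $e^{CV}$ balls and using Theorem \ref{mv}, we get $N\le e^{CV}$. It remains to take for $V$ a large constant multiple of $L^d=\gamma^{-d/2}$.

For the functional (\ref{J}), take $g(t)=2\alpha t(t^2-\beta)$ and choose $R$ so that $g>M$ on $[R,\infty)$. Testing the Euler-Lagrange equation with $(\pm u-R)_+$ shows that every critical point satisfies $|u|\le R$.
\end{proof}

\begin{remark}
Stability cannot be dropped. In a ball, with $f=0$ and small $\gamma$, odd reflection of the positive Dirichlet solution in a half ball gives a non-radial critical point of (\ref{J}), and its rotations form a continuum. Analyticity cannot be dropped either. If $f=0$ and a smooth $g$ equals $-\gamma\lambda_1t$ near $t=0$, where $\lambda_1$ is the first eigenvalue of $-\Delta$ on $\Omega$, then all small multiples of the first eigenfunction are stable solutions.
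\end{remark}

\section{A matching lower bound}

Finally, we show that the exponent in Theorem \ref{upper} has the right order, even for arbitrarily weak loads. The construction pins transition layers by sub- and supersolutions, a familiar device (compare \cite{AMP}).

\begin{thm}\label{lower}
Let $\Omega\subset\R^d$, $d\ge2$, be a bounded connected Lipschitz domain, and let $\alpha,\beta,M>0$. There is $c>0$ such that, for every sufficiently small $\gamma$ and either boundary condition, there exists $f$ with $\|f\|_\infty\le M$ for which (\ref{J}) has at least $\exp(c\gamma^{-d/2})$ critical points with $\delta^2J>0$. These are strict local minimizers in the $W^{1,2}$ topology.
\end{thm}

\begin{proof}
After rescaling $x$, $u$, $f$ and $M$, we may assume that the equation is
$$\mathcal Lu:=-\Delta u+g(u)=f\ \text{ in }D=L\Omega,\qquad g(u)=u^3-u,\qquad L=\sqrt{2\alpha\beta/\gamma}.$$
Fix $0<\sigma<\min(1/12,M/2)$.

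The function $\Theta_0(t)=-\tanh(t/\sqrt2)-\sigma$ satisfies $-\Theta_0''+g(\Theta_0)\le\sigma$, because $g'\ge-1$. For large $t_0$, cut off its tails to obtain a smooth function $\Theta$ that is $C^2$-close to $\Theta_0$, equals $1-\sigma$ for $t\le-t_0$, equals $-1-\sigma$ for $t\ge t_0$, and lies between these values. For all large $a$, the function $\psi_a(x)=\Theta(|x|-a)$ then satisfies
$$\mathcal L\psi_a\le\tfrac54\sigma\ \text{ everywhere},\qquad\mathcal L\psi_a\le-\tfrac74\sigma\ \text{ where }\big||x|-a\big|\ge t_0 .$$
Fix such an $a$ and put $a'=a+2t_0+1$.

For large $L$, the domain $D$ contains $m\ge cL^d$ disjoint balls $B_j=B(x_j,a'+t_0+1)$. Let $f_0=\frac32\sigma$ on the balls $B(x_j,a+t_0)$, and $f_0=-\frac32\sigma$ elsewhere. For $I\subset\{1,\dots,m\}$ define
$$\underline u=\begin{cases}\psi_a(\cdot-x_j)&\text{in }B_j,\ j\in I,\\-1-\sigma&\text{elsewhere},\end{cases}\qquad
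\overline u=\begin{cases}-\psi_{a'}(\cdot-x_j)&\text{in }B_j,\ j\notin I,\\1+\sigma&\text{elsewhere}.\end{cases}$$
These functions are smooth and are constant near $\partial D$. They satisfy
$$\underline u<\overline u,\qquad\mathcal L\underline u\le f_0-\sigma/4,\qquad\mathcal L\overline u\ge f_0+\sigma/4 .$$

Apply Lemma \ref{chart} with the load $f_0$ and $R=2$. By Sard's theorem, the restriction of $F$ to real $\xi$ has a real regular value $h$ with $\|h\|_\infty<\sigma/8$. Put $f=f_0+h$, so that $\|f\|_\infty\le M$. Every real solution of $\mathcal Lu=f$ with $|u|\le2$ is non-degenerate. Indeed, if $(H+g'(u))w=0$, then $w$ is tangent to $\mathcal M$ and $F'(Pu)Pw=0$. So $Pw=0$, and hence $w=0$.

Let $u_I$ minimize $J$ among the admissible functions with $\underline u\le u\le\overline u$. Put
$$v=(H+12)^{-1}\big(12u_I-g(u_I)+f\big).$$
The function $12t-g(t)$ is increasing on $[-2,2]$. The weak maximum principle therefore gives
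$$\underline u+\sigma/96\le v\le\overline u-\sigma/96 .$$
For the same reason, on $\{|u|\le2\}$ the functional $J$ is the sum of $\frac12\int(|\nabla u|^2+12u^2)$ and a concave functional. Linearizing the concave part at $u_I$ gives a strictly convex majorant of $J$, equal to $J$ at $u_I$, whose minimizer is $v$. So $J(v)<J(u_I)$ unless $v=u_I$.

Hence $u_I=v$. This function solves the equation and stays uniformly away from both barriers. It is therefore stable, and $\delta^2J(u_I)>0$ by non-degeneracy. It is positive near $x_j$ for $j\in I$ and negative near $x_j$ for $j\notin I$. So the $2^m$ functions $u_I$ are distinct.

Lastly, choose $\kappa\in(2,3)$ with $W^{1,2}(D)\subset L^\kappa(D)$. Since $|u_Iw^3|\le\frac14w^4+C|w|^\kappa$, we have
$$J(u_I+w)-J(u_I)\ge\tfrac12\,\delta^2J(u_I)(w,w)-C\|w\|_{L^\kappa}^\kappa ,$$
which is positive for all $w\ne0$ that are small in $W^{1,2}$.
\end{proof}

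\begin{remark}
Theorems \ref{upper} and \ref{lower} together prove (\ref{main}). The load in Theorem \ref{lower} oscillates on the scale $\sqrt\gamma$. We do not claim that the upper bound is attained by a load independent of $\gamma$, and we have not determined the best constants.
\end{remark}

\end{document}
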